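\documentclass[11pt, letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\MK}{\mathcal{MK}^{\sigma}}
\newcommand{\Opt}[1]{\Pi^{#1}_{\mathrm{opt}}(\sigma)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{d}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title[The intrinsic geometry of optimal couplings]{The intrinsic geometry of optimal couplings\\ under disintegrated Monge--Kantorovich metrics}
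\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $p$-optimal couplings with a fixed first marginal form a closed subset of the disintegrated $(p,q)$-Monge--Kantorovich space of Kitagawa and Takatsu. We study the length metric induced on this subset over a closed Riemannian manifold of dimension at least two. It is always complete and geodesic. For $1<p,q<\infty$, we prove it is separable if and only if $p=2$ and the manifold satisfies Loeper's maximum principle, the synthetic form of the weak Ma--Trudinger--Wang condition. In that case it is compact and bi-H\"older equivalent to the linearized optimal transport distance, with an exponent depending only on $q$. In all other cases, there is a continuum of couplings with two-point targets whose mutual distances are bounded away from zero. The equivalence is never bi-Lipschitz, and for $p=q=2$ on the standard torus the best exponent is $1/2$.
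\end{abstract}
\maketitle

\section{Introduction}
Let $M$ be a smooth, closed, connected Riemannian manifold of dimension $n\geq 2$, with distance $\dist$ and diameter $D$. We fix a probability measure $\sigma$ on $M$ whose density with respect to volume is bounded above and away from zero, and exponents $1<p<\infty$ and $1\leq q<\infty$. We write $\mathrm{MK}_p$ for the $p$-Monge--Kantorovich metric on the set $\mathcal{P}(M)$ of Borel probability measures.

Regard $M\times M$ as a bundle over its first factor. A measure $\mathfrak m\in\mathcal P(M\times M)$ with first marginal $\sigma$ disintegrates into measures $\mathfrak m^x\in\mathcal P(M)$. The \emph{disintegrated Monge--Kantorovich metric} of Kitagawa and Takatsu~\cite{KT} is
\[
\MK_{p,q}(\mathfrak m,\mathfrak n)\coloneqq\left\|\mathrm{MK}_p(\mathfrak m^\bullet,\mathfrak n^\bullet)\right\|_{L^q(\sigma)}.
\]
Let $\Opt{p}$ be the set of $p$-optimal couplings between $\sigma$ and arbitrary elements of $\mathcal P(M)$. By McCann's theorem~\cite{McCann}, each $\mu\in\mathcal P(M)$ is the second marginal of exactly one such coupling $\gamma_\mu$, which is induced by a map $T_\mu$. Hence
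\[
\MK_{p,q}(\gamma_\mu,\gamma_\nu)=\left\|\dist(T_\mu,T_\nu)\right\|_{L^q(\sigma)},
\]
a version of the linearized optimal transport distance of~\cite{Wang}.

It is shown in \cite[Section~4]{KT} that $\Opt{p}$ is closed when $p\le q$. In this paper we ask how this closed set sits in the ambient space: \emph{can two nearby optimal couplings be joined by a short curve of optimal couplings?}

\begin{definition}
For $\gamma_0,\gamma_1\in\Opt{p}$, the \emph{intrinsic distance} $\ell_{p,q}(\gamma_0,\gamma_1)$ is the infimum of the $\MK_{p,q}$-lengths of continuous curves in $\Opt{p}$ from $\gamma_0$ to $\gamma_1$.
\end{definition}

Clearly $\MK_{p,q}\leq\ell_{p,q}$. On a convex subset of $\R^n$ with $p=2$ there would be equality, since gradients of convex functions form a convex set. On a manifold, the answer is governed by a condition from regularity theory. For $x\in M$ and $v\in T_xM$, set
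\[
\Sigma_x\coloneqq\{w\in T_xM\mid \dist(x,\exp_xw)=|w|\},\qquad
m_{x,v}(z)\coloneqq\frac1p\left(|v|^p-\dist(z,\exp_xv)^p\right).
\]
Note that $m_{x,v}(x)\geq0$, with equality exactly when $v\in\Sigma_x$.

\begin{definition}
We say $M$ has \emph{Loeper's property} if, with $p=2$,
\begin{equation}\label{L}
m_{x,(1-t)v_0+tv_1}\leq\max\{m_{x,v_0},m_{x,v_1}\}\quad\text{on }M
\end{equation}
for all $x\in M$, $v_0,v_1\in\Sigma_x$, and $t\in[0,1]$.
\end{definition}

Evaluating at $x$ shows that \eqref{L} includes the convexity of $\Sigma_x$. The property holds on flat tori, round spheres~\cite{LoeperS}, products of round spheres and complex projective spaces~\cite{KM}, and nearly round spheres~\cite{FRV2}. It fails if some sectional curvature is negative~\cite{Loeper}, and also on some positively curved manifolds~\cite{Kim}. We can now state the main result.

\begin{theorem}\label{main}
Let $M$, $\sigma$, $p$, and $q$ be as above.
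\begin{enumerate}
\item\label{geod} $(\Opt{p},\ell_{p,q})$ is a complete geodesic space of diameter at most $2D$, and $\ell_{p,1}=\MK_{p,1}$.
\item\label{holder} If $M$ has Loeper's property, then $(\Opt{2},\ell_{2,q})$ is compact, and there is $C=C(M,\sigma,q)$ such that
\[
\ell_{2,q}\leq C\,(\MK_{2,q})^{\alpha},\qquad\text{where }\alpha\coloneqq\frac{1}{3\bar q(\bar q+1)},\quad \bar q\coloneqq\max\{q,2\}.
\]
\item\label{nonsep} Let $q>1$, and suppose that $p\neq2$ or that Loeper's property fails. Then there are $\rho>0$ and an $\MK_{p,q}$-continuous curve $(\gamma_s)_{s\in[0,1]}$ in $\Opt{p}$, whose second marginals are all supported on the same two points, such that
\[
\ell_{p,q}(\gamma_s,\gamma_{s'})\geq\rho\quad\text{whenever }s\neq s'.
\]
In particular, $(\Opt{p},\ell_{p,q})$ is not separable.
\item\label{nonlip} If $q>1$, there is no constant $C$ such that $\ell_{p,q}\leq C\,\MK_{p,q}$ on $\Opt{p}$.
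\end{enumerate}
\end{theorem}

Recall that $M$ satisfies the \emph{weak Ma--Trudinger--Wang (MTW) condition}~\cite{MTW,Loeper} if
\[
\frac{\partial^4}{\partial s^2\partial t^2}\bigg|_{s=t=0}\dist\big(\exp_x(t\xi),\exp_x(v+s\eta)\big)^2\leq0
\]
whenever $v$ is interior to $\Sigma_x$ and $\xi\perp\eta$. Loeper's property implies this condition~\cite{Loeper,FRV1}. Conversely, the recent preprint~\cite{OpenAI} proves that the weak MTW condition implies statement~(b) of Proposition~\ref{equiv} below, hence Loeper's property. This gives the following corollary, which is the only place where we rely on~\cite{OpenAI}.

\begin{corollary}
For $1<p,q<\infty$, the space $(\Opt{p},\ell_{p,q})$ is separable if and only if $p=2$ and $M$ satisfies the weak MTW condition.
\end{corollary}

\begin{remark}
Theorem~\ref{main} makes no assumption on the cut locus, so conjugate cut points are allowed. We do not claim that $\alpha$ is optimal. For $q=2$ we have $\alpha=1/18$, while Proposition~\ref{torus} shows that no exponent valid on all manifolds with Loeper's property can exceed $1/2$.
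\end{remark}

\subsection*{Motivation and literature}
Kitagawa and Takatsu~\cite[Section~4]{KT} single out two closed subsets of their spaces, the optimal couplings and the image of the sliced Wasserstein space. The length metric of the second was studied by Park and Slep\v{c}ev~\cite{PS}. We are not aware of earlier work on the length metric of the first. It is the relevant metric for any evolution that has finite $L^q$ speed and is constrained to remain an optimal map. Theorem~\ref{main}~\eqref{nonsep} says that such an evolution may have to travel a fixed distance in order to move an arbitrarily small mass from one atom of its target to another.

The closest results concern the set of Kantorovich potentials. For smooth costs on $c$-convex domains, Figalli, Kim, and McCann~\cite{FKM} proved that this set is convex exactly when the cost has nonnegative cross-curvature, which is the MTW inequality without the restriction $\xi\perp\eta$. Sarrazin and Schmitzer~\cite{SS} discuss the convexity of the range of the logarithmic map in linearized optimal transport on manifolds. Loeper's property alone does not provide linear interpolation of potentials, and finding a substitute is the main task in Theorem~\ref{main}~\eqref{holder}.

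Loeper~\cite{Loeper} related the weak MTW condition to the connectedness of contact sets and the density of $C^1$ potentials. Figalli, Rifford, and Villani~\cite{FRV1} treated the corresponding continuity questions in the presence of a cut locus. Theorem~\ref{main}~\eqref{nonsep} uses Loeper's two-point targets; the new ingredient is a lower bound for the length of every curve leaving them. Our upper bound uses a regularization in the spirit of Lasry--Lions~\cite{LL} and Bernard~\cite{Bernard}, and a covering argument familiar from the continuity method (compare~\cite{Delanoe}). Finally, Kitagawa, Letrouit, and M\'erigot~\cite{KLM} proved that $\mu\mapsto\gamma_\mu$ is H\"older continuous for $\MK_{2,2}$ on every closed manifold. Corollary~\ref{stab} shows that this stability passes to the intrinsic metric exactly under Loeper's property.

Section~\ref{prelim} collects facts about potentials, and Section~\ref{proof} contains the proof of Theorem~\ref{main}. Section~\ref{further} treats stability, limits of smooth potentials, and the torus.

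\section{Preliminary results}\label{prelim}
Norms $\|\cdot\|_r$ are taken with respect to the normalized volume $\vol$. Unless stated otherwise, $C$ denotes a constant depending only on $M$, $\sigma$, and $q$.

The set $\Sigma_x$ is compact and star-shaped about $0$. Its interior is $\Sigma_x^\circ=\bigcup_{0\le\lambda<1}\lambda\Sigma_x$, which $\exp_x$ maps diffeomorphically onto the complement of the cut locus of $x$. For $\phi\colon M\to\R$, the \emph{subdifferential} and the \emph{contact set} at $x$ are
\begin{align*}
\partial\phi(x)&\coloneqq\{v\in T_xM\mid\phi(\exp_x\xi)\geq\phi(x)+\langle v,\xi\rangle+o(|\xi|)\},\\
\partial^c\phi(x)&\coloneqq\{y\in M\mid \phi+\tfrac1p\dist(\cdot,y)^p\text{ is minimal at }x\}
=\{\exp_xv\mid\phi\geq\phi(x)+m_{x,v}\}.
\end{align*}
If $\phi$ is the maximum of two functions that agree at $x$ and are $C^1$ near $x$, then $\partial\phi(x)$ is the segment between their gradients.

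We call $\phi$ a \emph{potential} if all of its contact sets are nonempty. These are the $c$-convex functions for $c=\dist^p/p$, and they include every $m_{x,v}$. The following facts are standard; see \cite{McCann} and \cite[Chapters~5 and~10]{Villani}.
\begin{itemize}
\item[(P1)] Potentials are $D^{p-1}$-Lipschitz. If potentials $\phi_k$ converge uniformly to $\phi$, $x_k\to x$, and $\partial^c\phi_k(x_k)\ni y_k\to y$, then $y\in\partial^c\phi(x)$. In particular $\phi$ is a potential.
\item[(P2)] If $\phi\leq\psi$ with equality at $x$, then $\partial^c\phi(x)\subset\partial^c\psi(x)$. In particular the maximum of two potentials is a potential.
\item[(P3)] For any function $\phi$, if $v\in\Sigma_x$ and $\exp_xv\in\partial^c\phi(x)$, then $|v|^{p-2}v\in\partial\phi(x)$. Thus where a potential $\phi$ is differentiable, its contact set is a single point $T_\phi(x)$, and $T_\phi(x)$ and $\nabla\phi(x)$ determine each other.
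\item[(P4)] For $v\in\Sigma_x$ and $\lambda\in[0,1]$ we have $m_{x,\lambda v}\leq\lambda^{p-1}m_{x,v}$. Thus if $\exp_xv\in\partial^c\phi(x)$, then $\exp_x(\lambda v)\in\partial^c(\lambda^{p-1}\phi)(x)$.
\end{itemize}

\begin{lemma}\label{homeo}
The map $\phi\mapsto(\mathrm{Id},T_\phi)_\sharp\sigma$ is a homeomorphism from the potentials modulo constants, with the uniform topology, onto $(\Opt{p},\MK_{p,q})$. Both spaces are compact.
\end{lemma}
\begin{proof}
A coupling is optimal if and only if it is concentrated on the graph of $\partial^c\phi$ for a potential $\phi$ \cite[Theorem~5.10]{Villani}. So the map is well-defined and onto, and it is injective by (P3). If $\phi_k\to\phi$ uniformly, then $T_{\phi_k}\to T_\phi$ a.e.\ by (P1), which gives continuity. The domain is compact by (P1) and the Arzel\`a--Ascoli theorem.
\end{proof}

From now on we identify a potential with its coupling, and write $\MK_{p,q}(\phi,\psi)$ and $\ell_{p,q}(\phi,\psi)$.

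\begin{definition}
For $p=2$, a potential $\phi$ is \emph{saturated} if $\phi\geq\phi(x)+m_{x,v}$ for all $x\in M$ and $v\in\partial\phi(x)$. Note that this inequality forces $v\in\Sigma_x$.
\end{definition}

The next statement is due to Loeper~\cite{Loeper} for smooth costs on $c$-convex domains; see also~\cite{FRV1}. We give a proof since the convexity of $\Sigma_x$ is not assumed here.

\begin{proposition}\label{equiv}
For $p=2$ the following are equivalent: {\rm(a)} $M$ has Loeper's property; {\rm(b)} every potential is saturated; {\rm(c)} every contact set of every potential is connected.
\end{proposition}
\begin{proof}
Assume (a). The set $\{v\mid\phi\geq\phi(x)+m_{x,v}\}$ is convex, and it contains all limits of $\nabla\phi(x_k)$ with $x_k\to x$. The convex hull of these limits is Clarke's generalized gradient \cite[Theorem~2.5.1]{Clarke}, which contains $\partial\phi(x)$. This gives (b). Under (b), $\partial^c\phi(x)$ is the image of the convex set $\partial\phi(x)$ under $\exp_x$, which gives (c).

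Assume (c) and fix $x$. For $v_0,v_1\in\Sigma_x^\circ$ put $v_t\coloneqq(1-t)v_0+tv_1$ and
\[
\phi\coloneqq\max\{m_{x,v_0},m_{x,v_1}\},\qquad S\coloneqq\{t\in[0,1]\mid m_{x,v_t}\leq\phi\}.
\]
Then $0,1\in S$, and $v_t\in\Sigma_x$ for $t\in S$. Since $\partial\phi(x)=[v_0,v_1]$, (P3) shows that
\begin{equation}\label{contact}
\partial^c\phi(x)=\{\exp_xv_t\mid t\in S\}.
\end{equation}
Applying $\dist(x,\cdot)$, we see that $\{|v_t|\mid t\in S\}$ is connected. So if $t\mapsto|v_t|$ is injective, then $S=[0,1]$ and $[v_0,v_1]\subset\Sigma_x$. By scaling, this inclusion also holds for $v_0,v_1\in\Sigma_x$ with $t\mapsto|v_t|$ injective. Consequently:
\begin{itemize}
\item[($*$)] an open segment that is disjoint from $\Sigma_x$ and has endpoints in $\Sigma_x$ contains the point of its line that is closest to $0$.
\end{itemize}

Suppose there is such a segment $(a,b)$. Then $a$ and $b$ are linearly independent, and we work in their span. Let $W$ be the closed triangle with vertices $0,a,b$, with $\Sigma_x$ removed. For unit vectors $\nu$ set $h(\nu)\coloneqq\inf_{W}\langle\nu,\cdot\rangle$. The set $W$ is open in the triangle, contains $(a,b)$, and avoids a neighborhood of $0$. Hence
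\[
0<h(\nu)<\min\{\langle\nu,a\rangle,\langle\nu,b\rangle\}
\]
holds for the outer normal of the side $[a,b]$, and by continuity for all nearby $\nu$. Fix such a $\nu$, and take $w\in W$ with $l\coloneqq\langle\nu,w\rangle$ close to $h(\nu)$. The line $\{\langle\nu,\cdot\rangle=l\}$ enters and leaves the triangle through $[0,a]\cup[0,b]\subset\Sigma_x$, so $(*)$ gives $l\nu\in W$. Letting $l\to h(\nu)$, we obtain $h(\nu')\leq h(\nu)\langle\nu,\nu'\rangle<h(\nu)$ for any other such $\nu'$. Exchanging $\nu$ and $\nu'$ gives a contradiction.

Thus $\Sigma_x$ and $\Sigma_x^\circ$ are convex. Then $\exp_x$ is injective on $[v_0,v_1]$, so \eqref{contact} and (c) give $S=[0,1]$. This is \eqref{L} on $\Sigma_x^\circ$, and it extends to $\Sigma_x$ by continuity.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{proof}
Each of the four claims has its own subsection.

\subsection{Completeness and geodesics}
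\begin{proof}[Proof of Theorem~\ref{main}~\eqref{geod}]
By (P4), the curve $\lambda\mapsto\lambda^{p-1}\phi$ joins $0$ to $\phi$ and has length at most $D$. Hence $\ell_{p,q}\leq2D$. Since $(\Opt{p},\MK_{p,q})$ is compact, shortest curves exist, and they are minimal geodesics for $\ell_{p,q}$ \cite[Sections~2.3 and~2.5]{BBI}. An $\ell_{p,q}$-Cauchy sequence has an $\MK_{p,q}$-limit. Concatenating curves of summable lengths along a subsequence shows that this is also its $\ell_{p,q}$-limit.

Now let $q=1$. Given potentials $\phi_0,\phi_1$, put $u\coloneqq\phi_0-\phi_1$ and $\psi_t\coloneqq\max\{\phi_0,\phi_1+t\}$ for $t\in\R$. By (P2), $T_{\psi_t}=T_{\phi_0}$ a.e.\ on $\{u\geq t\}$ and $T_{\psi_t}=T_{\phi_1}$ a.e.\ on $\{u\leq t\}$. In particular $T_{\phi_0}=T_{\phi_1}$ a.e.\ on each level set of $u$, so
\[
G(t)\coloneqq\int_{\{u\leq t\}}\dist(T_{\phi_0},T_{\phi_1})\,d\sigma
\]
is continuous. Since $\MK_{p,1}(\psi_s,\psi_t)=G(t)-G(s)$ for $s<t$, this curve joins $\phi_0$ to $\phi_1$ with length $\MK_{p,1}(\phi_0,\phi_1)$.
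\end{proof}

\subsection{The H\"older estimate}
In this subsection $p=2$, so $T_\phi=\exp(\nabla\phi)$ and $|\nabla\phi|\leq D$. For $q>1$ the curve $\psi_t$ above typically has infinite length. We will discretize it, regularize each of the resulting potentials, and join consecutive ones by segments.

Let $\cL_q$ be the length metric induced on potentials modulo constants by $\|\nabla\phi-\nabla\psi\|_q$. As $\exp$ is Lipschitz on $\{|v|\leq D\}$ and $\sigma$ has bounded density,
\begin{equation}\label{compare}
\ell_{2,q}\leq C\cL_q.
\end{equation}
We fix $C_0>0$ such that every function $\frac12\dist(\cdot,y)^2$ has distributional second derivative at most $C_0$ along unit speed geodesics \cite[Section~3]{CMS}. Potentials are then $C_0$-semiconvex.

Near the cut locus, $\dist(T_\phi,T_\psi)$ does not control $|\nabla\phi-\nabla\psi|$ pointwise. We first show that it does so on average.

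\begin{lemma}\label{grad}
Any two potentials satisfy $\|\nabla\phi_0-\nabla\phi_1\|_1\leq C\,\MK_{2,1}(\phi_0,\phi_1)^{1/2}$.
\end{lemma}
\begin{proof}
At a common point of differentiability $x$, put $v_i\coloneqq\nabla\phi_i(x)$ and $\delta(x)\coloneqq\dist(T_{\phi_0}(x),T_{\phi_1}(x))$. Then $\phi_0-\phi_0(x)\geq m_{x,v_0}\geq m_{x,v_1}-2D\delta(x)$. So for $r>0$ and unit $\xi\in T_xM$,
\[
\phi_0(\exp_x(r\xi))-\phi_0(x)\geq r\max_{i=0,1}\langle v_i,\xi\rangle-\frac{C_0}2r^2-2D\delta(x).
\]
The mean of the maximum over $\xi$ is $a_n|v_0-v_1|$, with $a_n>0$. The left side has integral zero over the unit tangent bundle, since the geodesic flow preserves the Liouville measure. Hence
\[
a_n\|\nabla\phi_0-\nabla\phi_1\|_1\leq \frac{C_0r}2+\frac{2D\|\delta\|_1}r.
\]
Optimize in $r$ and use the lower bound on the density of $\sigma$.
\end{proof}

For $0<s\leq1/2$ define
\[
P_s\phi(z)\coloneqq\min_{x\in M}\Big(\phi(x)+\frac{\dist(x,z)^2}{2s}\Big),\qquad Q_s\phi\coloneqq(1-s)P_s\phi,
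\]
and set $P_0\phi=Q_0\phi=\phi$.

\begin{lemma}\label{smooth}
Let $\phi$ be a saturated potential and $0<s\leq1/2$. Every minimizer in $P_s\phi(z)$ lies within distance $Ds$ of $z$, and $Q_s\phi$ is a $C^{1,1}$ potential with
\[
-C_0\leq\nabla^2Q_s\phi\leq\frac{C_0}s,\qquad\|\nabla^2Q_s\phi\|_1\leq C,\qquad\cL_q(\phi,Q_s\phi)\leq Cs^{1/q}.
\]
\end{lemma}
\begin{proof}
Let $x$ be a minimizer, and write $z=\exp_x(sv)$ with $sv\in\Sigma_x$. Then $z\in\partial^c(s\phi)(x)$, so $v\in\partial\phi(x)$ by (P3). By saturation, $v\in\Sigma_x$ and $\phi\geq\phi(x)+m_{x,v}$. In particular $\dist(x,z)\leq Ds$. Put $y\coloneqq\exp_xv$. From
\[
\dist(x',y)^2\leq\frac{\dist(x',z')^2}s+\frac{\dist(z',y)^2}{1-s}
\]
we obtain
\[
P_s\phi(z')\geq\phi(x)+\frac{|v|^2}2-\frac{\dist(z',y)^2}{2(1-s)}\quad\text{for all }z'\in M.
\]
Equality holds at $z'=z$, because $\dist(z,y)=(1-s)|v|$. Thus $y\in\partial^c(Q_s\phi)(z)$, and $Q_s\phi$ is a potential.

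It follows that $Q_s\phi$ is $C_0$-semiconvex. By its definition it is also $(C_0/s)$-semiconcave, so it is $C^{1,1}$. The lower Hessian bound gives $|\nabla^2Q_s\phi|\leq\Delta Q_s\phi+C$ a.e., and integrating yields the $L^1$ bound. By interpolation, $\|\nabla^2Q_s\phi\|_q\leq Cs^{1/q-1}$.

For fixed $z$, the function $s\mapsto P_s\phi(z)$ is continuous at $0$ and locally Lipschitz for $s>0$. Where it is differentiable, its derivative is $-\dist(x,z)^2/(2s^2)=-|v|^2/2$. Also $|\nabla Q_s\phi(z)|=\dist(z,y)$, so $|\nabla P_s\phi(z)|=|v|\le D$. Thus for $0\leq a<b\leq1/2$,
\[
P_a\phi-P_b\phi=\frac12\int_a^b|\nabla P_s\phi|^2\,ds.
\]
Taking weak gradients and using Minkowski's inequality,
\[
\|\nabla P_a\phi-\nabla P_b\phi\|_q\leq D\int_a^b\|\nabla^2P_s\phi\|_q\,ds\leq C(b^{1/q}-a^{1/q}).
\]
The same bound holds for $Q$, up to an added term $D(b-a)$. This proves the length estimate.
\end{proof}

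The next lemma holds on every closed manifold. We use the index form rather than the Hessian of the cost, because the latter is unbounded near conjugate points.

\begin{lemma}\label{segment}
There is $\kappa=\kappa(M)>0$ with the following property. Let $0<\eps\leq1/2$, and let $f_0,f_1$ be $C^{1,1}$ potentials with $\|\nabla f_0-\nabla f_1\|_\infty^2\leq\kappa\eps$. Then for each $t\in[0,1]$, the function $(1-\eps)((1-t)f_0+tf_1)$ is a uniform limit of smooth potentials, hence is a potential.
\end{lemma}
\begin{proof}
For $v\in T_xM$ and $\beta(r)\coloneqq\exp_x(rv)$, let $R_v(r)$ be the curvature operator $R(\cdot,\dot\beta)\dot\beta$ at time $r$, parallel transported to $T_xM$. For a symmetric endomorphism $S$ of $T_xM$ and $0<b\le1$, define
\[
\cI^b_{v,S}(J)\coloneqq\langle SJ(0),J(0)\rangle+\int_0^b\left(|J'|^2-\langle R_vJ,J\rangle\right)dr
\]
on those $J\in H^1([0,b];T_xM)$ with $J(b)=0$. Put $\tau\coloneqq1-\eps$.

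\smallskip
\noindent\textbf{Claim.} There is $a=a(M)\in(0,1]$ such that if $|v|\leq D$ and $\cI^1_{v,S}\geq0$, then $\cI^\tau_{v,S}(J)\geq a\eps\int_0^\tau|J|^2$ for all $J$.

\noindent\textit{Proof of Claim.}
Let $\mu$ be the lowest eigenvalue of $\cI^\tau_{v,S}$ relative to the $L^2$ norm. Extension by zero shows $\mu\geq0$, and we may assume $\mu\leq1$. An eigenfunction solves $J''=-(R_v+\mu)J$ with $J(\tau)=0$, and we normalize it by $|J'(\tau)|=1$. Then $J$, $J'$, and $J''$ are bounded by a constant depending only on $M$.

For $0<\theta\leq\eps$, let $\tilde J$ be the continuous field that equals $J$ on $[0,\tau-\theta]$, is affine on $[\tau-\theta,\tau+\theta]$, and vanishes on $[\tau+\theta,1]$. We have
\[
\int_{\tau-\theta}^\tau|J'|^2=\theta+O(\theta^2),\qquad
\int_{\tau-\theta}^{\tau+\theta}|\tilde J'|^2=\frac{|J(\tau-\theta)|^2}{2\theta}=\frac\theta2+O(\theta^2),
\]
and the curvature terms on these intervals are $O(\theta^3)$. Hence for some $C_1=C_1(M)\geq1$,
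\[
0\leq\cI^1_{v,S}(\tilde J)\leq C_1\mu-\frac\theta2+C_1\theta^2.
\]
Taking $\theta=\eps/(4C_1)$ gives $\mu\geq\eps/(16C_1^2)$.\hfill$\diamondsuit$

\smallskip
Let $x$ be a point where both $\nabla f_i$ are differentiable, and put $v_i\coloneqq\nabla f_i(x)$ and $S_i\coloneqq\nabla^2f_i(x)$. Since $\exp_xv_i\in\partial^cf_i(x)$, the geodesic $\exp_x(rv_i)$ minimizes $f_i(\beta(0))+\frac12\int_0^1|\dot\beta|^2$ among curves $\beta$ ending at $\exp_xv_i$. The second variation formula gives $\cI^1_{v_i,S_i}\geq0$. By smoothness of $v\mapsto R_v$,
\[
\left|R_{(1-t)v_0+tv_1}-(1-t)R_{v_0}-tR_{v_1}\right|\leq C|v_0-v_1|^2\leq C\kappa\eps,
\]
with $C=C(M)$. Choose $\kappa$ so that $C\kappa\leq a/2$, and put $f\coloneqq(1-t)f_0+tf_1$. By the Claim,
\begin{equation}\label{positive}
\cI^\tau_{v,S}(J)\geq\frac{a\eps}2\int_0^\tau|J|^2\quad\text{for all }J
\end{equation}
holds with $(v,S)=(\nabla f(x),\nabla^2f(x))$ for a.e.\ $x$.

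Mollify $f$ in charts and patch with a partition of unity, to get smooth functions $f^k\to f$ in $C^1$. Their Hessians are uniformly bounded, and equal averages of $\nabla^2f$ over shrinking neighborhoods, up to errors tending uniformly to zero. For fixed $J$ in a local frame, \eqref{positive} is affine in $S$ with coefficients continuous in $(x,v)$. Since $\nabla f$ is continuous, \eqref{positive} therefore holds for every limit point $(x,v,S)$ of any sequence $(x_k,\nabla f^k(x_k),\nabla^2f^k(x_k))$.

Let $F^k\coloneqq\exp(\tau\nabla f^k)$. Up to parallel transport, $dF^k_x(\xi)=J(\tau)$, where
\[
J''+R_vJ=0,\quad J(0)=\xi,\quad J'(0)=S\xi,\qquad (v,S)=(\nabla f^k(x),\nabla^2f^k(x)).
\]
Suppose $F^k$ has a critical point for infinitely many $k$. In the limit we find a pair $(v,S)$ satisfying \eqref{positive} and a nonzero solution $J$ of this problem with $J(\tau)=0$. Integration by parts gives $\cI^\tau_{v,S}(J)=0$, a contradiction.

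So for large $k$, the map $F^k$ is a local diffeomorphism, hence a covering of $M$. It is homotopic to the identity, so it is surjective on fundamental groups and therefore injective. Given $x$, let $x'$ minimize $\tau f^k+\frac12\dist(\cdot,F^k(x))^2$. By (P3) we have $F^k(x')=F^k(x)$, so $x'=x$. Thus $\tau f^k$ is a potential, and (P1) finishes the proof.
\end{proof}

\begin{proposition}\label{key}
If $M$ has Loeper's property, any two potentials satisfy $\cL_q(\phi_0,\phi_1)\leq C\|\phi_0-\phi_1\|_1^{2\alpha}$.
\end{proposition}
\begin{proof}
Since $\cL_q$ increases with $q$, we may assume $q\geq2$. Put $u\coloneqq\phi_0-\phi_1$ and $\eta\coloneqq\|u\|_1$. By (P4) we have $\cL_q\leq2D$, so we may assume $\eta\in(0,1)$ is small. As $u$ is $2D$-Lipschitz, $|u|\leq K\coloneqq2D^2+1$.

Let $s,\eps\in(0,1/2]$, and set $h\coloneqq\min\{1,\kappa/(4C_0)\}\,\eps s$ and $N\coloneqq\lceil K/h\rceil$. For integers $j$ define
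\[
f_j\coloneqq Q_s\big(\max\{\phi_0,\phi_1+jh\}\big),\qquad w_j\coloneqq f_{j+1}-f_j.
\]
Every potential is saturated by Proposition~\ref{equiv}, so Lemma~\ref{smooth} applies to each $f_j$. Up to constants, $f_{-N}=Q_s\phi_0$ and $f_N=Q_s\phi_1$.

We have $0\leq w_j\leq h$ and $-2C_0/s\le\nabla^2w_j\leq2C_0/s$. Taylor's formula along geodesics then gives
\begin{equation}\label{landau}
\|\nabla w_j\|_\infty^2\leq\frac{4C_0h}s\leq\kappa\eps.
\end{equation}
By Lemma~\ref{segment}, the segment from $(1-\eps)f_j$ to $(1-\eps)f_{j+1}$ consists of potentials. Using Lemma~\ref{smooth} and (P4) at the two ends, we obtain
\begin{equation}\label{sum}
\cL_q(\phi_0,\phi_1)\leq C(s^{1/q}+\eps)+\sum_{j=-N}^{N-1}\|\nabla w_j\|_q.
\end{equation}

First consider the indices with $|j|h\leq2Ks$, of which there are at most $C/\eps$. We have
\[
\|\nabla w_j\|_2^2=-\int_M w_j\Delta w_j\,d\vol\leq Ch,
\]
and with \eqref{landau} this gives $\|\nabla w_j\|_q\leq C\eps^{1/2}s^{1/q}$. So these indices contribute at most $C\eps^{-1/2}s^{1/q}$ to \eqref{sum}.

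For the other indices, let $A_j\coloneqq\{|u-jh|\leq Ks\}$. If $u(z)>jh+Ks$, then $u\geq(j+1)h$ on the closed ball of radius $Ds$ about $z$. This ball contains the minimizers defining $f_j(z)$ and $f_{j+1}(z)$, so $w_j(z)=0$. In the same way, $w_j(z)=(1-s)h$ if $u(z)<jh-Ks$. Hence $\nabla w_j$ vanishes off $A_j$, and
\[
\|\nabla w_j\|_q\leq C\eps^{1/2}\vol(A_j)^{1/q}.
\]
When $|j|h>2Ks$, the set $A_j$ lies in $\{|u|\geq s\}$, which has volume at most $\eta/s$. Each point belongs to at most $C/\eps$ of the $A_j$, and $N\leq C/(\eps s)$. By H\"older's inequality, these indices contribute at most
\[
C\eps^{1/2}\Big(\frac1{\eps s}\Big)^{1-1/q}\Big(\frac\eta{\eps s}\Big)^{1/q}=C\eps^{-1/2}\,\frac{\eta^{1/q}}s.
\]

Now choose $s=\eta^{1/(q+1)}$, so that $s^{1/q}=\eta^{1/q}/s=\eta^{3\alpha}$. Then \eqref{sum} is at most $C(\eps+\eps^{-1/2}\eta^{3\alpha})$, and we take $\eps=\eta^{2\alpha}$.
\end{proof}

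\begin{proof}[Proof of Theorem~\ref{main}~\eqref{holder}]
Normalize $\phi_0-\phi_1$ to have mean zero. By \eqref{compare}, Proposition~\ref{key}, the Poincar\'e inequality, and Lemma~\ref{grad},
\[
\ell_{2,q}(\phi_0,\phi_1)\leq C\|\nabla\phi_0-\nabla\phi_1\|_1^{2\alpha}\leq C\,\MK_{2,1}(\phi_0,\phi_1)^\alpha\leq C\,\MK_{2,q}(\phi_0,\phi_1)^\alpha.
\]
Compactness now follows from Lemma~\ref{homeo}.
\end{proof}

\subsection{Failure of separability}
We return to general $p$. When $q>1$, the values of the maps along a curve of finite length cannot jump on a set of positive measure. Along a short curve they are also confined to a neighborhood of a contact set. The next lemma combines these two facts.

\begin{lemma}\label{barrier}
Let $q>1$, let $\phi$ be a potential, and let $U\subset M$ be an open set containing $\partial^c\phi(x)$. There are an open ball $B$ about $x$ and $\rho>0$ with the following property. If $\psi_0,\psi_1$ are potentials with $\MK_{p,q}(\psi_i,\phi)<\rho$, then $T_{\psi_i}\in U$ a.e.\ on $B$, and for every locally $1$-Lipschitz $g\colon U\to\R$,
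\[
\ell_{p,q}(\psi_0,\psi_1)\geq\min\left\{\rho,\ \|g\circ T_{\psi_0}-g\circ T_{\psi_1}\|_{L^q(B,\sigma)}\right\}.
\]
\end{lemma}
\begin{proof}
Take a compact neighborhood $K\subset U$ of $\partial^c\phi(x)$. By (P1) and Lemma~\ref{homeo}, there are $B$ and $\rho$ such that $\partial^c\psi(z)\subset K$ whenever $z\in B$ and $\MK_{p,q}(\psi,\phi)<2\rho$.

Let $(T_t)_{t\in[0,1]}$ be the maps along a constant speed curve of length $L<\rho$ from $\psi_0$ to $\psi_1$. Each $T_t$ sends a.e.\ point of $B$ into $K$. Given $g$, there is $a>0$ such that $|g(y)-g(y')|\leq\dist(y,y')$ for all $y,y'\in K$ with $\dist(y,y')<a$. For $N\ge1$ put
\begin{equation}\label{steps}
V_N\coloneqq\sum_{k=1}^N\dist(T_{(k-1)/N},T_{k/N}),\qquad Z_N\coloneqq\bigcup_{k=1}^N\left\{\dist(T_{(k-1)/N},T_{k/N})\geq a\right\}.
\end{equation}
The inequalities of Minkowski and Chebyshev give
\begin{equation}\label{nojump}
\|V_N\|_{L^q(\sigma)}\leq L,\qquad\sigma(Z_N)\leq N\Big(\frac L{Na}\Big)^q\xrightarrow{N\to\infty}0.
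\end{equation}
Almost everywhere on $B\setminus Z_N$ we have $|g\circ T_0-g\circ T_1|\leq V_N$. Since $g$ is bounded on $K$, letting $N\to\infty$ gives $\|g\circ T_0-g\circ T_1\|_{L^q(B,\sigma)}\leq L$.
\end{proof}

The following is a form of the well-known failure of the MTW condition for power costs.

\begin{lemma}\label{power}
If $p\neq2$, some potential has a disconnected contact set.
\end{lemma}
\begin{proof}
We first find distinct unit vectors $a_0,a_1\in\R^2$ and $a,\zeta\in\R^2$ such that
\begin{equation}\label{euclid}
|a|^{p-2}a=\frac{a_0+a_1}2,\qquad|a|^p-|\zeta-a|^p>1-|\zeta-a_i|^p\quad\text{for }i=0,1.
\end{equation}
For $p>2$ take $a_i=(\pm1,0)$, $a=0$, and $\zeta=(0,1)$. For $p<2$ take
\[
a_i=(\pm\sqrt{1-b^2},b),\qquad a=(0,b^{1/(p-1)}),\qquad\zeta=(0,t).
\]
The difference of the two sides of the inequality in \eqref{euclid} is then $\frac p2H(b)t^2+O(t^3)$, where
\[
H(b)\coloneqq1+(p-2)b^2-(p-1)b^{(p-2)/(p-1)}.
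\]
As $H(1)=0$ and $H'(1)=p-2<0$, it suffices to take $b$ slightly less than $1$ and then $t$ small.

Identify $\R^2$ with a plane in some $T_xM$. For small $r>0$ let $\phi\coloneqq\max\{m_{x,ra_0},m_{x,ra_1}\}$. By (P3), $\partial^c\phi(x)$ is contained in the embedded arc
\[
\left\{\exp_xv\bigm||v|^{p-2}v\in r^{p-1}[a_0,a_1]\right\},
\]
and it contains both endpoints. Since $r^{-1}\dist(\exp_x(r\zeta),\exp_x(rw))\to|\zeta-w|$ as $r\to0$, \eqref{euclid} shows that $m_{x,ra}>\phi$ at $\exp_x(r\zeta)$. So the contact set omits the interior point $\exp_x(ra)$ of the arc.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}~\eqref{nonsep}]
By Proposition~\ref{equiv} or Lemma~\ref{power}, some potential $\psi$ has a disconnected contact set $\partial^c\psi(x)$. Cover it by disjoint open sets $U_0,U_1$ that both meet it. Pick $y_i=\exp_xv_i\in U_i\cap\partial^c\psi(x)$ with $v_i\in\Sigma_x$, and set
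\[
\phi_s\coloneqq\max\{m_{x,v_0},m_{x,v_1}+s\},\qquad u\coloneqq m_{x,v_0}-m_{x,v_1}.
\]
By (P2), $T_{\phi_s}=y_0$ a.e.\ on $\{u\geq s\}$ and $T_{\phi_s}=y_1$ a.e.\ on $\{u\leq s\}$. In particular the level sets of $u$ are null. Also $\phi_0\leq\psi-\psi(x)$ with equality at $x$, so $\partial^c\phi_0(x)\subset U\coloneqq U_0\cup U_1$.

Apply Lemma~\ref{barrier} to $\phi_0$ to get $B$ and $\rho$. The interval $u(B)$ contains $0$ and is not a point. By Lemma~\ref{homeo}, $s\mapsto\phi_s$ is $\MK_{p,q}$-continuous. So $u(B)$ contains a nondegenerate compact interval on which $\MK_{p,q}(\phi_s,\phi_0)<\rho$. For $s<s'$ in this interval, $B\cap\{s<u<s'\}$ is open and nonempty, and a.e.\ on it we have $T_{\phi_s}=y_0$ and $T_{\phi_{s'}}=y_1$. Let $g$ equal $0$ on $U_0$ and $\Lambda$ on $U_1$. Letting $\Lambda\to\infty$ in Lemma~\ref{barrier} gives $\ell_{p,q}(\phi_s,\phi_{s'})\geq\rho$.
\end{proof}

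\subsection{Failure of the Lipschitz estimate}
Here the obstruction is a contact set that is connected, but is a long arc with nearby endpoints.

\begin{proof}[Proof of Theorem~\ref{main}~\eqref{nonlip}]
By part~\eqref{nonsep} we may assume that $p=2$ and $M$ has Loeper's property. Then $M$ has nonnegative sectional curvature~\cite{Loeper}, and Toponogov's theorem gives
\begin{equation}\label{topo}
\theta m_{x,v}-m_{x,\theta v}\geq\frac{1-\theta}2\dist(x,\cdot)^2\quad\text{for }v\in\Sigma_x,\ \theta\in[0,1].
\end{equation}

Fix $x\in M$. The map $\exp_x\colon\Sigma_x\to M$ is not injective, since otherwise $M$ would be contractible. Take distinct $w_0,w_1\in\Sigma_x$ with the same image. Put $R\coloneqq|w_0|=|w_1|$ and $e\coloneqq w_1-w_0$, and fix $r$ with $|w_0+w_1|/2<r<R$. Define an open set $U$ and a function $g$ on it by
\[
U\coloneqq\exp_x\{v\in\Sigma_x^\circ\mid\langle v,e\rangle\neq0\text{ or }|v|<r\},\qquad g(\exp_xv)\coloneqq\operatorname{sgn}\langle v,e\rangle\,(|v|-r)_+.
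\]
Locally $g$ equals $0$ or $\pm(\dist(x,\cdot)-r)_+$, so it is locally $1$-Lipschitz.

Fix $\lambda\in(r/R,1)$; in the rest of this proof, constants may depend on $\lambda$ and the choices above. Put $y_i\coloneqq\exp_x(\lambda w_i)$, $m_i\coloneqq m_{x,\lambda w_i}$, and $\tilde m\coloneqq\sqrt\lambda\,m_{x,\sqrt\lambda w_1}$. These three potentials vanish at $x$ and are smooth near $x$, with $\nabla\tilde m(x)=\nabla m_1(x)\neq\nabla m_0(x)$. For $s>0$ set
\[
\phi\coloneqq\max\{m_0,\tilde m\},\qquad\phi_s\coloneqq\max\{\phi,m_1+s\}.
\]
By (P3) and the convexity of $\Sigma_x$, we have $\partial^c\phi(x)\subset\exp_x(\lambda[w_0,w_1])\subset U$.

Let $A_s\coloneqq\{\phi<m_1+s\}$ and $A_s'\coloneqq A_s\cap\{m_0>\tilde m\}$. By \eqref{topo}, $A_s$ lies in the ball of radius $C\sqrt s$ about $x$. For small $s$, (P2) gives the following almost everywhere:
\begin{itemize}
\item off $A_s$, we have $T_{\phi_s}=T_\phi$;
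\item on $A_s'$, we have $T_\phi=y_0$ and $T_{\phi_s}=y_1$;
\item on $A_s\setminus A_s'$, the map $T_\phi=\exp(\nabla\tilde m)$ is within $C\sqrt s$ of $T_{\phi_s}=y_1$.
\end{itemize}
Thus $A_s\setminus A_s'$ contributes $O(s^{(n+q)/2})$ to $\MK_{2,q}(\phi,\phi_s)^q$.

Since $\tilde m-m_1$ vanishes to second order at $x$, it is at most $s/2$ on a ball of radius $\sqrt s/C$ about $x$. The part of this ball where $0<m_0-\tilde m<s/2$ lies in $A_s'$. As $\nabla(m_0-\tilde m)(x)\ne0$, this gives $\sigma(A_s')\geq s^{(n+1)/2}/C$. Because $q>1$, we conclude that
\[
\MK_{2,q}(\phi,\phi_s)=(\dist(y_0,y_1)+o(1))\,\sigma(A_s')^{1/q}\quad\text{as }s\to0.
\]
On the other hand, for small $s$ Lemma~\ref{barrier} gives
\[
\ell_{2,q}(\phi,\phi_s)\geq(g(y_1)-g(y_0))\,\sigma(A_s')^{1/q}=2(\lambda R-r)\,\sigma(A_s')^{1/q}.
\]
Since $\dist(y_0,y_1)\leq2(1-\lambda)R$, the supremum of $\ell_{2,q}/\MK_{2,q}$ is at least $(\lambda R-r)/((1-\lambda)R)$. Now let $\lambda\to1$.
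\end{proof}

\section{Further properties of the intrinsic metrics}\label{further}
Throughout this section $p=2$ and $1<q<\infty$. We begin with the dependence of the optimal coupling on its target.

\begin{corollary}\label{stab}
The map $\mu\mapsto\gamma_\mu$ is continuous from $(\mathcal P(M),\mathrm{MK}_1)$ to $(\Opt{2},\ell_{2,q})$ if and only if $M$ has Loeper's property. In that case,
\[
\mathrm{MK}_1(\mu,\nu)\leq\ell_{2,q}(\gamma_\mu,\gamma_\nu)\leq C\,\mathrm{MK}_1(\mu,\nu)^\alpha.
\]
\end{corollary}
\begin{proof}
The lower bound holds since $(T_\mu,T_\nu)_\sharp\sigma$ couples $\mu$ and $\nu$. By \cite[Theorem~1.2 and Corollary~1.3]{KLM}, the potentials of $\sigma$-mean zero satisfy $\|\phi_\mu-\phi_\nu\|_{L^2(\sigma)}\leq C\,\mathrm{MK}_1(\mu,\nu)^{1/2}$. Under Loeper's property, the upper bound then follows from \eqref{compare} and Proposition~\ref{key}. Otherwise the image of the map is not separable by Theorem~\ref{main}~\eqref{nonsep}, so the map is not continuous.
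\end{proof}

\begin{remark}
In~\cite{SS}, optimal transport on $M$ is linearized using the velocity fields $\nabla\phi\in L^2(\sigma;TM)$ in place of the maps $T_\phi$. The resulting length metric is comparable to $\cL_2$. By \eqref{compare}, Proposition~\ref{key}, and Theorem~\ref{main}~\eqref{nonsep}, it too is compact under Loeper's property and non-separable otherwise.
\end{remark}

Next we show that, on any $M$, non-separability can only come from potentials that admit no smooth approximation.

\begin{proposition}
A potential is saturated if and only if it is a uniform limit of smooth potentials. The saturated potentials form a compact subset of $(\Opt{2},\ell_{2,q})$.
\end{proposition}
\begin{proof}
A saturated potential is a limit of smooth potentials, by Lemma~\ref{smooth} and Lemma~\ref{segment} with $f_0=f_1$. Smooth potentials are saturated by (P3). Now let saturated potentials $\phi_k$ converge uniformly to $\phi$, and let $v\in\partial\phi(x)$. Define $\chi$ near $x$ by $\chi(\exp_x\xi)\coloneqq\langle v,\xi\rangle-C_0|\xi|^2$. By semiconvexity, $\phi-\chi$ has a strict local minimum at $x$, so $\phi_k-\chi$ has local minima at points $x_k\to x$. Then $\nabla\chi(x_k)\in\partial\phi_k(x_k)$, and passing to the limit gives $\phi\geq\phi(x)+m_{x,v}$. Thus the saturated potentials form a closed set, which proves the first claim.

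Let $\phi_0,\phi_1$ be saturated with $h\coloneqq\|\phi_0-\phi_1\|_\infty$ small, and put $s\coloneqq\sqrt h$. As in \eqref{landau}, we have $\|\nabla Q_s\phi_0-\nabla Q_s\phi_1\|_\infty^2\leq C\sqrt h$. Lemmas~\ref{smooth} and~\ref{segment}, with $\eps=C\sqrt h/\kappa$, give
\[
\cL_q(\phi_0,\phi_1)\leq C\big(h^{1/(2q)}+h^{1/4}\big).
\]
Compactness follows from \eqref{compare} and Lemma~\ref{homeo}.
\end{proof}

We end by computing the best exponent in one example.

\begin{proposition}\label{torus}
Let $M=\R^n/\Z^n$ with $\sigma$ the Lebesgue measure. Then $\ell_{2,2}\leq C\,(\MK_{2,2})^{1/2}$, and the exponent $1/2$ cannot be increased.
\end{proposition}
\begin{proof}
The potentials are the periodic functions $\phi$ on $\R^n$ for which $\phi+|x|^2/2$ is convex~\cite{Cordero}. They form a convex set, and satisfy $|\partial_i\phi|\leq1/2$. Along lines parallel to $e_i$, the function $x_i+\partial_i\phi$ is nondecreasing and grows by $1$ over a period.

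Let $w\coloneqq\partial_i(\phi_0-\phi_1)$. On a.e.\ such line, $w$ has mean zero, $|w|\leq1$, and its oscillation is at most $1$. So either $w\geq-1/2$ or $w\leq1/2$ on the line. Accordingly, the negative or the positive part of $w$ is at most $\operatorname{dist}(w,\Z)\leq\dist(T_{\phi_0},T_{\phi_1})$. The two parts have equal integrals, so $\int w^2\leq\int|w|\leq2\int\dist(T_{\phi_0},T_{\phi_1})$. Linear interpolation now gives
\[
\ell_{2,2}(\phi_0,\phi_1)^2\leq\|\nabla\phi_0-\nabla\phi_1\|_2^2\leq2n\,\MK_{2,2}(\phi_0,\phi_1).
\]

For sharpness, write $F_\phi\coloneqq x_1+\partial_1\phi$ and fix $0<\eta<1/16$. Let $\phi_0$ be the potential depending only on $x_1$ with $F_{\phi_0}=\eta$ on $(0,1/2)$ and $F_{\phi_0}=1-\eta$ on $(1/2,1)$. Let $\phi_1\coloneqq\phi_0(\cdot-\eta^2e_1)$. The two maps are at distance $\eta^2$ outside two slabs of width $\eta^2$, and at distance at most $3\eta$ inside them. Hence $\MK_{2,2}(\phi_0,\phi_1)\leq C\eta^2$, and it suffices to show $\ell_{2,2}(\phi_0,\phi_1)\geq\eta/100$.

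Suppose a curve of length $L\le\eta/100$ joins them, and define $V_N$ and $Z_N$ by \eqref{steps} with $a=\eta$. By \eqref{nojump}, $\sigma(\{V_N\geq\eta/2\})\leq1/2500$. So at least half of the lines parallel to $e_1$ contain points $x',x''$ with $x_1'\in(1/8,3/8)$ and $x_1''\in(5/8,7/8)$ at which $V_N<\eta/2$. Let $\phi$ be the potential at any of the times $k/N$. Using $|\partial_1\phi|\leq1/2$, we get $F_\phi(x')>\eta/2$ and $F_\phi(x'')<1-\eta/2$. By monotonicity, $F_\phi$ takes values in $(\eta/2,1-\eta/2)$ between $x'$ and $x''$.

If two points of this interval have distance less than $\eta$ in $\R/\Z$, they have the same distance in $\R$. Therefore $V_N\geq|F_{\phi_0}-F_{\phi_1}|\geq1/2$ at a.e.\ point of these lines that lies outside $Z_N$ and has $1/2<x_1<1/2+\eta^2$. Letting $N\to\infty$ in \eqref{nojump} gives $L^2\geq\eta^2/8$, a contradiction.
\end{proof}

\end{document}
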